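# Label attribution in closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** A bidder in real-time auctions splits each user's reward into display labels, learns a valuation from these labels, and bids accordingly. The bids then generate the next training set. We ask what fraction of the best revenue achievable at the same spend a label attribution guarantees once this loop has settled.

**Methodology/results:** For monotone submodular rewards, the additive attribution of Bompaire, Désir and Heymann guarantees exactly $1/2$, and no label attribution guarantees more. Our main result classifies linear rules, balanced or not. Up to scaling, exactly two reach $1/2$: the additive attribution and its time reversal. We also compute the exact guarantee of every linear label attribution on coverage rewards. For the Shapley value it is zero. Finally, a rule based on random priorities, which gives up balance, guarantees the optimal fraction $1-1/e$. This guarantee drops to zero if the priorities are hidden from the predictor.

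**Managerial implications:** Myopic labels are as safe as any way of splitting the reward. Fair splits, and blends of good rules, can be much less safe.

**Keywords:** online advertising, attribution, autobidding, submodularity

## 1. Introduction

A bidder observes one reward per user but needs a value for each display. Bompaire, Désir and Heymann (2020), henceforth BDH, call the step that turns rewards into display labels the *label attribution*. Their FiPLA algorithm learns the *additive* attribution, which credits each display with its lift over the earlier ones. They prove that the resulting bid is optimal when no further opportunity will arise, and they point out that this is a narrow form of optimality.

Other attributions use hindsight: the label of a display depends on what was bought after it. A valuation trained on such labels forecasts the bidder's own future purchases. It therefore does some planning, and might beat the myopic one. It also changes whenever the bids change.

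*In this paper, we ask which labels a bidder should use when it retrains on the logs produced by its own bids.*

### 1.1. Connection to utility design

Regard each opportunity as a player who enters if its anticipated label covers its price. A label rule is then a sharing rule. Since the predictor sees which displays were already won, the players move in sequence, and retraining converges to a subgame perfect equilibrium. Sharing rules are usually designed for simultaneous moves. We show that the standard choices for that setting have no guarantee in ours.

### 1.2. Motivating example

Suppose any one display earns a reward of 1, and two opportunities arrive at prices 0.9 and 0.1. The additive bidder pays 0.9. A bidder trained on Shapley labels learns that, after winning the first display, it would also buy the second. It values the first at $1/2$, skips it, and pays 0.1. Here hindsight helps.

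Now let products $A,B,C$ be worth $10,2,20$, each earned once if some won display advertises it. Three displays advertise $\{A,B\}$, $\{B,C\}$ and $\{A,C\}$, in this order, at prices $8$, $21.5$ and $24$. If the Shapley bidder won the first, it would skip the second and buy the third. It therefore values the first at $10/2+2=7$ and skips it. It then buys the second and skips the third. Product $A$ is lost because of a purchase that never takes place. We call this a *threat*.

### 1.3. Contribution

**The additive attribution is minimax optimal.** It guarantees $1/2$, and no label attribution does better, even a nonlinear or randomized one (Theorem 1).

**A classification of linear rules.** Any dependence of a linear rule on the past, however slight, lets a market create threats against arbitrarily many displays at a negligible relative cost. This yields exact guarantees and identifies the only two optimal linear rules (Theorem 2).

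**A better rule.** Crediting displays in a random order that is revealed to the predictor removes threats. With exponential weights it raises the guarantee to $1-1/e$, which is optimal for our benchmark (Theorem 3).

**Agenda.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 to 6 state the three theorems, which are proved in the Appendix.

## 2. Related Work

Shapley values are widely used for advertiser attribution (Dalessandro et al. 2012, Berman 2018). On the bidder's side, Heymann et al. (2023) and Heymann and Sakhi (2026) compute and learn optimal bids when value depends on the time since the last win. Patard et al. (2026) compare FiPLA with shading and planning in simulations. We know of no worst-case comparison of label attributions under retraining. Our fixed point is an instance of performative stability (Perdomo et al. 2020).

In simultaneous covering games, equal sharing guarantees $1/2$ (Vetta 2002), and the unbalanced rule of Gairing (2009) guarantees $1-1/e$. Filmus and Ward (2014) and Paccagnan and Marden (2018) give related designs for submodular objectives. Paes Leme et al. (2012) introduced the sequential price of anarchy, and Correa et al. (2019) showed that it can be unbounded in routing games. These two works analyze given payoffs, whereas Theorem 2 ranges over all linear rules.

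Our positive results borrow from the maximization of a submodular function minus a cost; see Deng et al. (2024) for an overview. The lower bound in Theorem 1 is essentially the threshold greedy argument of Nikolakaki et al. (2021). The exponential weights in Theorem 3 come from distorted greedy (Harshaw et al. 2019) and from the analysis of Ranking (Devanur et al. 2013). Distorted greedy chooses the order in which it inspects elements, which a bidder cannot do. What is new here is that retraining simulates this choice. The matching upper bound uses the partition systems of Feige (1998).

## 3. The Closed Loop Problem

### 3.1. Model and notations

**Reward.** Let $\mathcal X$ be a finite set of displays. The expected reward $R:2^{\mathcal X}\to\mathbb R_+$ is monotone and submodular, with $R(\emptyset)=0$. Write $\Delta(x|A)=R(A\cup\{x\})-R(A)$. In a *coverage* reward, each display covers some weighted products, and $R(A)$ is the total weight covered by $A$.

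**Market.** A market consists of a reward and a finite rooted tree whose non-root nodes are the opportunities. Node $v$ carries a display $x_v$ and a price $p_v\ge0$, the highest competing bid. Displays on a branch are distinct. Prices are independent and integrable.

A user follows a random path $\pi$ from the root, independently of prices and bids. A bid $b$ at $v$ wins if $b\ge p_v$, and then pays $p_v$. A *line* is a market with a single possible path. For a set $A$ of nodes on one branch we write $R(A)$, $\Delta(v|A)$ and $p(A)=\sum_{v\in A}p_v$.

**Labels.** The bidder attaches an independent uniform *seed* $u_v\in[0,1]$ to each opportunity. A history $h=[(x_1,u_1),\dots,(x_n,u_n)]$ lists the won displays and their seeds in order of arrival.

**Definition 1.** A *label rule* specifies, for each reward, bounded measurable labels $\mu(i,h)\ge0$, $i\le|h|$. The label must be positive when $h$ is a single display with positive reward. A *label attribution* is a rule that is balanced: $\sum_i\mu(i,h)=R(h)$.

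Without seeds, this is the notion of label attribution used by BDH.

### 3.2. Closed loop valuation

As in the theoretical model of BDH, learning is perfect. The predictor sees the opportunity, its seed and the history. The bidder bids $\lambda V$ for a pacing multiplier $\lambda>0$.

**Definition 2.** The *closed loop valuation* satisfies
$$V(v,u|h)=\mathbb E\big[\mu(|h|+1,H)\big],\tag{1}$$
where $H$ is the final history when the user reaches $v$ with history $h$, the opportunity $v$ is won with seed $u$, and all later bids are $\lambda V$.

Because prices are independent, (1) is the associated valuation of BDH under the bidder's own logs. For wins that never occur in those logs, it is the value that exploration would reveal.

The right side of (1) involves $V$ only at strict descendants of $v$. By backward induction, the solution exists and is unique. Repeated retraining reaches it from any starting point in at most as many rounds as the depth of the tree.

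Let $S$ be the set of opportunities won, $\mathrm{Rev}=\mathbb E R(S)$ and $\mathrm{Spend}=\mathbb E\,p(S)$. A *benchmark* is a random set $O$ of nodes that may depend on all prices but is independent of $\pi$. Put
$$\mathrm{OPT}(B)=\sup\{\mathbb E R(O\cap\pi):\ \mathbb E\,p(O\cap\pi)\le B\}.$$
Every bidding policy defines a benchmark, namely the nodes it would win if they were reached. With deterministic prices, every benchmark is a randomized policy.

**Definition 3.** The *guarantee* $\rho(\mu)$ is the infimum of $\mathrm{Rev}/\mathrm{OPT}(\mathrm{Spend})$ over markets and multipliers, with $0/0=1$. Restricting to coverage rewards defines $\rho_{\rm cov}(\mu)\ge\rho(\mu)$.

## 4. The Best Label Attribution

The additive attribution and its time reversal are
$$\mu^{\sf FP}(i,h)=\Delta(x_i|\{x_1,\dots,x_{i-1}\}),\qquad \mu^{\sf rev}(i,h)=\Delta(x_i|\{x_{i+1},\dots,x_n\}).$$

**Theorem 1.** *We have $\rho(\mu^{\sf FP})=\rho(\mu^{\sf rev})=1/2$. Every label attribution satisfies $\rho_{\rm cov}(\mu)\le1/2$.*

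The obstacle is balance. Winning bids add up, on average, to $\lambda$ times the reward, and steep competition can make the bidder pay almost all of it.

## 5. Linear Rules

It is natural to drop balance while keeping two of Shapley's other axioms.

**Definition 4.** A label rule is *linear* if the following hold.

1. For $|h|=n$, we have $\mu(i,h)=\sum_{A\subseteq[n]}c_n(i,A)\,R(\{x_j:j\in A\})$, with coefficients independent of the reward, displays and seeds.
2. A display that never changes $R$ has label zero, and deleting it from $h$ leaves the other labels unchanged.

Let $g(j,n)$ be the label of the $j$th of $n$ displays when $R(A)=\mathbf 1\{A\ne\emptyset\}$. Under a coverage reward, a product of weight $\omega$ with $n$ won coverers pays $\omega g(j,n)$ to the $j$th of them. The table $g$ determines the rule, because the functions $A\mapsto\mathbf 1\{A\cap B\neq\emptyset\}$ span all set functions vanishing at $\emptyset$. Put
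$$\gamma=\inf_n g(1,n),\qquad G_n=\sum_{j\le n}g(j,n),\qquad G=\sup_nG_n.$$
The rule *ignores the past* if $g(j+1,n+1)=g(j,n)$ for all $j\le n$.

**Theorem 2.** *Let $\mu$ be a linear rule.*

*(a) We have $\rho(\mu)\le1/2$, with equality if and only if $\mu$ is a positive multiple of $\mu^{\sf FP}$ or of $\mu^{\sf rev}$.*

*(b) Suppose $\mu$ does not ignore the past. If $\gamma=0$ or $G=\infty$, then $\rho_{\rm cov}(\mu)=0$. Otherwise*
$$\frac{\gamma}{\gamma+G}\le\rho_{\rm cov}(\mu)\le\frac{\gamma}{\gamma+\limsup_nG_n}.$$

*(c) Every linear label attribution other than $\mu^{\sf rev}$ has $\rho_{\rm cov}(\mu)=\gamma/(1+\gamma)$.*

Thus, with one exception, a linear attribution is exactly as safe as the share that it promises to the first display whatever happens next.

| Rule | $\rho_{\rm cov}$ |
|---|---|
| Shapley value, $g(j,n)=1/n$ | $0$ |
| Leave-one-out lift, $g(j,n)=\mathbf 1\{n=1\}$ | $0$ |
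| $\theta\mu^{\sf FP}+(1-\theta)\,$Shapley | $\theta/(1+\theta)$ |
| $(\mu^{\sf FP}+\mu^{\sf rev})/2$ | $1/3$ |
| $\mu^{\sf FP}$ or $\mu^{\sf rev}$ | $1/2$ |

Last touch violates the second axiom, and its guarantee is also zero. Take $\lambda=1$. Offer a fraction $1-\delta$ of users a display of reward 1 at price $\delta$, followed by a free useless display. Offer the others one display of reward 1 at price 1. Then $\mathrm{Rev}=\mathrm{Spend}=\delta$, while $\mathrm{OPT}(\delta)\ge1-\delta$.

The upper bounds in Theorems 1 and 2 use only benchmarks that are bidding policies. They do not rely on knowing prices in advance.

## 6. Random Priorities

To pass $1/2$, a rule must be unbalanced and must lie outside Definition 4. Seeds make this possible with a small change to the pipeline.

> **Random priority rule**
>
> 1. *Seed step.* Draw a uniform seed for each opportunity before bidding.
> 2. *Attribution step.* Set $\mu^{\sf RP}(i,h)=e^{u_i}\,\Delta(x_i|\{x_j:u_j<u_i\})$.
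> 3. *Prediction step.* Include the seeds of the current opportunity and of past wins among the features.

This is the additive attribution of the history sorted by seed, with a multiplier $e^{u_i}$ on each display.

**Theorem 3.**

*(a) We have $\rho(\mu^{\sf RP})=1-1/e$, and every label rule satisfies $\rho_{\rm cov}(\mu)\le1-1/e$.*

*(b) If the predictor does not see the seeds, the guarantee of the random priority rule is zero.*

Winning a display changes only the bids on displays with larger seeds, while its label depends only on displays with smaller seeds. No threat is therefore possible. Hiding the seeds destroys this separation.

## 7. Conclusion

Closing the loop gives the additive attribution a justification beyond myopic optimality: no way of splitting the reward has a better guarantee. Random priorities improve on it by giving up balance.

Our results assume perfect learning, exogenous opportunities and independent prices. The markets behind Theorem 2 are finely tuned, so that theorem describes worst cases and not typical performance. We leave two questions open. Can a rule without seeds pass $1/2$ by being both nonlinear and unbalanced? Can a rule pass $1-1/e$ if the benchmark must itself be a bidding policy?

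## Appendix A. Two General Lemmas

Dividing all prices by $\lambda$, we may take $\lambda=1$, and we do so unless stated otherwise. Let $b_v$ be the bid placed at $v$ if it is reached. It is a function of $u_v$ and of the prices and seeds before $v$, so it is independent of $(p_v,\pi)$. By (1), the expected sum of labels is
$$\Lambda:=\mathbb E\sum_i\mu(i,H)=\mathbb E\sum_{v\in S}b_v.\tag{2}$$

**Lemma 1.** *Let $O$ be a benchmark with $\mathbb E\,p(O\cap\pi)\le\mathrm{Spend}$, and put $\sigma_v=\mathbb P(v\in O)\mathbb P(v\in\pi)$. Then*
$$\sum_v\sigma_v\,\mathbb E b_v\le\Lambda.\tag{3}$$
*Moreover, for every random set $T\subseteq\pi$,*
$$\sum_v\sigma_v\,\mathbb E[\Delta(v|T)\mid v\in\pi]\ge\mathbb E R(O\cap\pi)-\mathbb E R(T).\tag{4}$$

*Proof.* For a constant $b$,
$$\mathbb E(b-p_v)^+\ge b\,\mathbb P(v\in O)-\mathbb E[p_v\mathbf 1\{v\in O\}].$$
Integrating over the law of $b_v$ and using (2) gives
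$$\Lambda-\mathrm{Spend}=\sum_v\mathbb P(v\in\pi)\,\mathbb E(b_v-p_v)^+\ge\sum_v\sigma_v\mathbb E b_v-\mathbb E\,p(O\cap\pi),$$
which proves (3).

Let $O'$ be a copy of $O$ independent of everything else. The left side of (4) equals $\mathbb E\sum_{v\in O'\cap\pi}\Delta(v|T)$. By submodularity and monotonicity, this is at least $\mathbb E R(O'\cap\pi)-\mathbb E R(T)$. Finally, $(O',\pi)$ has the same law as $(O,\pi)$. ∎

**Lemma 2 (shadow price).** *Let $\mathcal M$ be the class of markets with a given nonzero reward or, if $\mu$ is linear, the class of coverage markets with deterministic prices. Suppose that $\alpha\,\mathrm{Rev}\ge\mathrm{OPT}(\mathrm{Spend})$ throughout $\mathcal M$. Then there is $\kappa>0$ such that every market in $\mathcal M$ and every benchmark satisfy*
$$\alpha\,\mathrm{Rev}-\kappa\,\mathrm{Spend}\ge\mathbb E R(O\cap\pi)-\kappa\,\mathbb E\,p(O\cap\pi).\tag{5}$$

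*Proof.* Let $K$ be the set of points
$$\big(\alpha\,\mathrm{Rev}-\mathbb E R(O\cap\pi),\ \ \mathbb E\,p(O\cap\pi)-\mathrm{Spend}\big)$$
over markets in $\mathcal M$ and benchmarks. Two markets can be mixed by joining their trees at the root and sending the user into one at random. In the second class we use disjoint displays and products. Hence $K$ is convex.

By hypothesis, $K$ avoids the open negative quadrant. So some nonzero $(c_1,c_2)\ge0$ has nonnegative inner product with every point of $K$.

Consider a line with one display of positive reward. If its price exceeds its largest possible label and $O$ buys it, the point has signs $(-,+)$, so $c_2>0$. If its price is small and positive and $O=\emptyset$, the point has signs $(+,-)$, so $c_1>0$. Take $\kappa=c_2/c_1$. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 1

**Lower bounds.** Under $\mu^{\sf FP}$, the bid $b_v$ is the lift of $v$ over the earlier wins, so $b_v\ge\Delta(v|S)$ whenever $v\in\pi$.

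Under $\mu^{\sf rev}$, backward induction shows that bids do not depend on the history. The wins after $v$ are thus the same whether or not $v$ is won, and $b_v$ is the expected lift of $v$ over them.

In both cases $\mathbb E b_v\ge\mathbb E[\Delta(v|S)\mid v\in\pi]$ and $\Lambda=\mathrm{Rev}$. Lemma 1 with $T=S$ gives $\mathrm{OPT}(\mathrm{Spend})\le2\,\mathrm{Rev}$.

**Upper bound.** Fix a small $\delta>0$, the multiplier $\lambda=1-\delta$, and $J$ with $\lambda^{J+1}\le\delta$. Consider the price $\lambda^{I+1}$, where $I\in\{0,\dots,J\}$ satisfies $\mathbb P(I\ge i)=\delta^i$.

Suppose a bid $b\le\lambda$ can win. The largest possible price not exceeding $b$ is at least $\lambda b$. Given a win, that price occurs with probability at least $\lambda$. The expected payment given a win is therefore at least $\lambda^2b$.

Let $R(A)=\mathbf 1\{A\ne\emptyset\}$. Half of the users see a line of $N$ displays with independent prices of this law. The others see one display at price 1.

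By balance, all bids are at most $\lambda$, so the second group is lost. In the first group, if nothing was won before the last display, the bid there is $\lambda$ and wins. Thus $\mathrm{Rev}=1/2$. By (2), rescaled by the multiplier, the winning bids have expected sum $\lambda/2$. Hence $\mathrm{Spend}\ge\lambda^3/2$.

Now consider the policy that bids $\delta$ in the first group until it wins once, and buys in the second group with probability $\lambda^3-\delta$. It spends at most $\lambda^3/2$. For large $N$ it earns at least $(\lambda+\lambda^3-\delta)/2$, which tends to 1 as $\delta\to0$. ∎

### B.2. Constructing threats

The next lemma is the main step toward Theorem 2. Write $a=g(1,1)>0$.

**Lemma 3.** *Let $\mu$ be a linear rule that does not ignore the past, with $G<\infty$. Fix $n\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every large prime $q$, some coverage line with deterministic prices has $\mathrm{Rev}\le Cq$ and contains a set $O$ with*
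$$R(O)\ge q^2,\qquad p(O)=q^2\big(g(1,n)+2G\varepsilon\big).$$

*Proof.* On such a line, the bid on a display is the label it will receive if it is won. A product of weight $\omega$ contributes between $0$ and $G\omega$ to any label. Choose $j_0\le n_0$ and an integer $s$ with
$$d:=g(j_0+1,n_0+1)-g(j_0,n_0)\ne0,\qquad s^2a>(2s+1)G.$$
In particular, $sa>G$.

**Step 1: wires.** Put $j_0-1$ displays of price zero at the start of the line and $n_0-j_0$ at the end. They are always won. A *wire* of weight $\omega$ from a display $y$ to a later display $z$ is a product of weight $\omega$ covered by $y$, $z$ and these free displays only.

If $z$ is won, the wire pays it $\omega g(j_0,n_0)+\omega d\,\mathbf 1\{y\text{ won}\}$. If $y$ is won, what the wire pays it depends only on whether $z$ is won.

**Step 2: gates.** A *gate* is a display that receives wires of a common weight $\omega$ from one or more earlier displays, its inputs. It may have outgoing wires of any weights. It may also cover other products of total weight less than $\omega|d|/G$. Every wire in the construction ends at a gate.

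We claim that gates can be priced so that, *after every history*:

- if $d>0$, a gate is won exactly when some input was won (OR);
- if $d<0$, a gate is won exactly when no input was won (NOR).

We argue backward along the line. If a display is won, every gate that it feeds has a won input, so the outcome of that gate is fixed by the induction hypothesis. The outgoing wires of the display therefore add a constant to its bid, which we call its *offset*.

The bid on a gate with $k$ won inputs is thus $\beta+k\omega d+\nu$. Here $\beta\ge0$ is a constant, and $0\le\nu<\omega|d|$ comes from the other products. Price the gate at $\beta+\omega d$ if $d>0$, and at $\beta$ if $d<0$. This proves the claim. Since offsets are included in prices, a gate with light inputs can drive heavy outputs.

**Step 3: blocks.** A *block* of weight $\omega$, controlled by a display $y$, consists of products $P_1,\dots,P_s$ of weight $\omega$ each, together with *guards* $A_1,\dots,A_{s-1}$ and $B_1,\dots,B_{s-1}$.

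Guard $A_i$ covers $P_{i+1},\dots,P_s$, and guard $B_i$ covers $P_1,\dots,P_i$. Each guard is a gate with the single input $y$, through a wire of weight $sG\omega/|d|$. This meets the weight condition of Step 2.

A *client* of the block is a display that covers all $s$ products and lies after the $A_i$ and before the $B_i$. Depending on the outcome at $y$, either all guards are won and the block is *closed*, or none is and the block is *open*.

An open block pays $sa\omega$ to a sole won client, and at most $sG\omega$ to any client. In a closed block with $c$ won clients, every product has exactly $s-1+c$ won coverers, and the $i$th client has rank $i+r-1$ on $P_r$. The block therefore pays that client
$$\omega\sum_{r=1}^s g(i+r-1,\ s-1+c)\le G\omega.\tag{6}$$
This bound holds however many clients are won.

**Step 4: circuits.** If $d<0$, NOR gates compute all Boolean functions. If $d>0$, we also need negation. Let $z$ be the only client of a block controlled by $y$, covering nothing else except outgoing wires. Price it at $sa\omega$ plus its offset. By (6) and $sa>G$, it is won exactly when $y$ is not.

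So, in both cases, any Boolean functions of the outcomes of given displays can be computed by later displays. The products inside such a circuit can have arbitrarily small total weight.

**Step 5: the market.** Let $q\ge s$ be prime, and let $\ell$ range over the $q^2$ affine maps $\mathbb F_q\to\mathbb F_q$. We create the following.

- For each $\ell$, a product $Q_\ell$ of weight 1 and a *target* $w_\ell$ covering it, at price $g(1,n)+2G\varepsilon$.
- For each $(r,\xi,\zeta)\in[n-1]\times[s]\times\mathbb F_q$, a *main block* of weight 1.
- For each $\ell$ and $r\in[n-1]$, a *threat* $f_{\ell,r}$ at price $s^2a$. It covers $Q_\ell$ and is a client of the $s$ main blocks $(r,\xi,\ell(\xi))$, $\xi\in[s]$.
- A circuit whose inputs are the targets and whose output displays control the main blocks. Its products, including all wires leaving targets, have total weight at most $\varepsilon$.

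If no target is won, the circuit closes every main block. Otherwise let $w_{\ell^*}$ be the first target won. The circuit then opens block $(r,\xi,\zeta)$ exactly when $\zeta=\ell^*(\xi)$.

Between the two groups of free displays, the order of arrival is: targets, circuit, $A$-guards of the main blocks, threats, $B$-guards of the main blocks.

**Step 6: the outcome.** Fix any outcome of the targets and let the bidder continue. The circuit and the $A$-guards behave as designed. So do the $B$-guards, whatever happens among the threats.

Two distinct affine maps agree in at most one point. Thus, if $\ell\ne\ell^*$ or no target was won, at most one block of $f_{\ell,r}$ is open. The bid on this threat is at most $G$ from $Q_\ell$, plus $sG$ from an open block, plus $sG$ from closed blocks by (6). This is less than $s^2a$, so the threat is lost whichever threats were won before it.

It follows that each $f_{\ell^*,r}$ would be the sole won client of its $s$ open blocks. Its bid is at least $s^2a$, and it is won.

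Now consider a target $w_\ell$ when no earlier target was won. Winning it makes $\ell^*=\ell$, whatever the later targets do. It would then be the first of exactly $n$ won coverers of $Q_\ell$. Its bid is therefore at most $g(1,n)+G\varepsilon$, which is below its price.

Hence no target is won, no threat is won, and no $Q_\ell$ is covered. The remaining products have total weight at most
$$\varepsilon+(n-1)sq\big(s+2s^2G/|d|\big)\le Cq.$$
Take $O$ to be the set of targets. ∎

### B.3. Proof of Theorem 2

Suppose $\rho_{\rm cov}(\mu)>0$. Put $\alpha=1/\rho_{\rm cov}(\mu)$, and take $\kappa$ from Lemma 2 for coverage markets with deterministic prices. We derive three inequalities.

First, a single display of reward 1 priced just above $a$ is lost. Applying (5) with $O$ equal to this display gives
$$\kappa a\ge1.\tag{7}$$

Second, let $n+1$ displays cover one product of weight 1, at prices $g(1,n),\dots,g(n,n)$ and $g(n+1,n+1)+\delta$. The last is lost if all others were won. Going backward, the $j$th receives the bid $g(j,n)$ if all earlier ones were won. So the bidder wins exactly the first $n$ and spends $G_n$. Apply (5) with $O$ the cheapest display, and let $\delta\to0$:
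$$\kappa(G_n-m_n)\le\alpha-1,\qquad m_n:=\min\{g(1,n),\dots,g(n,n),g(n+1,n+1)\}.\tag{8}$$
Since $m_n\le G_n/n$, this implies $G<\infty$ and $\kappa\limsup_nG_n\le\alpha-1$.

Third, suppose $\mu$ does not ignore the past. Lemma 3 and (5) give
$$\alpha Cq\ge q^2\big(1-\kappa(g(1,n)+2G\varepsilon)\big).$$
Let $q\to\infty$, then $\varepsilon\to0$, and take the infimum over $n$:
$$\kappa\gamma\ge1.\tag{9}$$

**Part (b).** We have shown that a positive guarantee forces $G<\infty$, $\gamma>0$ and $\alpha\ge1+\limsup_nG_n/\gamma$.

Conversely, suppose $\gamma>0$ and $G<\infty$. Under a coverage reward, a display receives at least $\gamma$ times the weight that it newly covers. So $b_v\ge\gamma\Delta(v|S)$ whenever $v\in\pi$. Also $\Lambda\le G\,\mathrm{Rev}$. Lemma 1 gives
$$\gamma\big(\mathrm{OPT}(\mathrm{Spend})-\mathrm{Rev}\big)\le G\,\mathrm{Rev},$$
which is the lower bound.

**Part (a).** Suppose $\rho_{\rm cov}(\mu)\ge1/2$, so that $\alpha\le2$.

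If $\mu$ ignores the past, then $g(j,n)=\varphi(n-j)$ for some $\varphi\ge0$ with $\varphi(0)=a$. By (7) and (8),
$$\sum_{k\ge0}\varphi(k)=\lim_nG_n\le a.$$
Hence $\varphi(k)=0$ for $k\ge1$, and $\mu=a\mu^{\sf rev}$.

Otherwise, (8) and (9) give
$$G_n-m_n\le\gamma\le g(1,n),\qquad\text{so}\qquad\sum_{j=2}^ng(j,n)\le m_n.$$
Whenever $m_n=0$, this forces $g(1,n)=\gamma$ and $g(j,n)=0$ for $j\ge2$. For $n\ge3$, the sum has at least two terms, each at least $m_n$, so $m_n=0$. Then $m_2\le g(3,3)=0$, and in turn $m_1\le g(2,2)=0$. Thus $\mu=\gamma\mu^{\sf FP}$.

Scaling a rule only rescales the multiplier. By Theorem 1, both families therefore have guarantee exactly $1/2$, and every other linear rule has a smaller one.

**Part (c).** A label attribution has $G_n=1$ for all $n$. If it ignores the past, then $\varphi(0)=1$ and $\varphi(k)=0$ for $k\ge1$, so it is $\mu^{\sf rev}$. Otherwise part (b) applies and gives $\gamma/(1+\gamma)$. ∎

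### B.4. Proof of Theorem 3

For a history or a set of wins, the subscript $<t$ denotes the part with seeds below $t$.

**Lemma 4 (no feedback).** *Under $\mu^{\sf RP}$, the value $V(v,u|h)$ depends on $h$ only through $h_{<u}$. For a fixed path, prices and seeds, and any $t\le u_v$, the wins with seeds below $t$ are the same whether $v$ is won or lost.*

*Proof.* Suppose the first assertion holds at all strict descendants of $v$. Fix the path, prices and seeds after $v$, and any level $t$. The bid on a later opportunity with seed below $t$ depends only on earlier wins with seeds below $t$. By induction along the path, the later wins with seeds below $t$ are determined by the part of the history below $t$ just after $v$.

For $t\le u_v$, that part is $h_{<t}$ whether or not $v$ is won. This gives the second assertion at $v$. Taking $t=u_v$ shows that the label of $v$ depends on $h$ only through $h_{<u_v}$. Taking expectations gives the first assertion at $v$. ∎

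**Lower bound in (a).** Let $S^{-v}$ be the set of wins when $v$ is forced to be lost. This set and its seeds do not depend on $u_v$. By Lemma 4, the label of $v$, if it is won, is $e^{u_v}\Delta(v|S^{-v}_{<u_v})$. Hence
$$\mathbb E b_v=\int_0^1e^t\,\mathbb E\big[\Delta(v|S^{-v}_{<t})\mid v\in\pi\big]\,dt.$$

In every realization with $v\in\pi$, we have $\Delta(v|S^{-v}_{<t})\ge\Delta(v|S_{<t})$. Indeed, the right side is zero if $v\in S_{<t}$. Otherwise $v$ was lost or $u_v\ge t$, and in both cases the two sets coincide.

Take a benchmark $O$ as in Lemma 1. Applying (4) with $T=S_{<t}$, integrating, and using (3) gives
$$\Lambda\ge(e-1)\,\mathbb E R(O\cap\pi)-\int_0^1e^t\,\mathbb E R(S_{<t})\,dt.$$
On the other hand, the labels almost surely sum to $\int_0^1e^t\,dR(S_{<t})$. Integration by parts gives
$$\Lambda=e\,\mathrm{Rev}-\int_0^1e^t\,\mathbb E R(S_{<t})\,dt.$$
The integrals cancel, so $\mathrm{Rev}\ge(1-1/e)\,\mathrm{OPT}(\mathrm{Spend})$.

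**Upper bound in (a).** Let $\mu$ be any rule with $\alpha=1/\rho_{\rm cov}(\mu)<\infty$. The products are the points of $[k]^D$, with equal weights of total 1. Display $(j,i)\in[D]\times[k]$ covers the points whose $j$th coordinate equals $i$.

All displays arrive on a line, and each is independently *cheap* with probability $1/k^2$. Choose $D$ so that, with probability $P\ge1-1/k$, all $k$ displays of some coordinate are cheap. Take $\kappa$ from Lemma 2 for this reward. Cheap displays cost $\alpha/(e\kappa k)$, and the others cost more than any label.

Let $ky$ be the expected number of wins. Let $N_1$ be the number of distinct coordinates among the wins, and $N_2$ the number of remaining wins. After the first win in a coordinate, each later display of that coordinate is still cheap with probability $1/k^2$. So $\mathbb E N_2\le\mathbb E N_1/k\le y$.

The reward is at most $1-(1-1/k)^{N_1}+N_2/k$. By Jensen's inequality,
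$$\mathrm{Rev}\le1-(1-1/k)^{ky}+y/k\le1-e^{-y}+\eta_ky,$$
where $\eta_k=-k\ln(1-1/k)-1+1/k\to0$.

Let $O$ buy one entirely cheap coordinate when there is one. Then (5) gives
$$\alpha\sup_{y\ge0}\big(1-e^{-y}-(1/e-\eta_k)y\big)\ge P\,(1-\alpha/e).$$
As $k\to\infty$, this becomes $\alpha(1-2/e)\ge1-\alpha/e$. Hence $1/\alpha\le1-1/e$.

**Part (b).** If bids do not depend on seeds, the seeds of the won displays remain independent and uniform. The valuation is then that of the rule obtained by averaging $\mu^{\sf RP}$ over the seeds. This rule is linear, with
$$g(j,n)=\int_0^1e^u(1-u)^{n-1}\,du,$$
which is the table of Gairing (2009) up to scaling. It has $\gamma=0$. It does not ignore the past, because $g(2,2)=e-2\ne e-1=g(1,1)$. Theorem 2(b) shows that its guarantee is zero. ∎
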